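# Recovering the Homodyne Record from the Quantum Filter of a Two-Level Atom Driven by Multi-Photon States and Superpositions of Coherent States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum filter for a system driven by a non-classical pulse consists of coupled equations, whose auxiliary variables carry a memory of the past. We ask how much of the measurement record $Y$ these variables hold at a single time $T$. The system is a two-level atom whose initial state is pure and is not an eigenstate of the measured dipole quadrature. The pulse occupies one smooth positive wave packet, and homodyne detection is perfect. For an $n$-photon pulse, the filter state determines the function $t\mapsto Y(T)-Y(t)$ to within $O(n^{-1/2})$ in $L^2$, with any prescribed probability below one. The same holds for a superposition of $n$ coherent states with mean photon number $O(n)$ and amplitudes at most an explicit multiple of $n$. In the worst case over the records concerned, no continuous summary by $O(n)$ real numbers achieves a better order. For squeezed, thermal and phase-randomized coherent pulses, the filter state almost surely determines the record exactly. For these pulses, and for the others when $n\ge3$, every exact recursive filter for the atom has at least this much memory.

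## 1 Introduction

An atom driven by a coherent pulse can be tracked using its conditional density matrix alone. This fails when the pulse is a single photon or a superposition of coherent states. Gough, James and Nurdin [1] treated these two cases with an ancilla that is entangled with the field but takes no part in the dynamics, and obtained filters made up of several coupled equations; see also [2]. Larger hierarchies were later found for $n$-photon pulses [3], [4], and an infinite one for squeezed pulses [5].

The additional variables are the memory of a non-Markovian system, and the subject of this paper is what that memory contains. Suppose the photocurrent has been discarded, and only the present values of the filter variables remain. How much of the photocurrent can be recovered?

Earlier work on the memory of filters is mainly about dimension. Estimation Lie algebras rule out finite dimensional filters in some classical problems [6], and lead to current algebras when a parameter is unknown [7]. They were introduced into quantum filtering in [8]. Quantum filters confined to low dimensional manifolds are described in [9], and Emerson [10] bounds the dimension of filters for nonlinear oscillators by the rank of a response operator. Such ranks do not decide whether two distant records can lead to the same state. A Brownian path is known to be determined by all of its iterated integrals [11], but our filters have access only to special combinations of them.

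We answer the question for a two-level atom, under assumptions (A1)–(A3) of Section 2. The filter for $n$ photons recovers the record with an error of order $n^{-1/2}$, the order one would get by storing $n$ equally spaced samples. So does the filter for a superposition of $n$ coherent states of moderate amplitude, wherever the amplitudes are placed. This order is optimal in the worst case. For squeezed and thermal pulses nothing is lost.

Our starting point is the reference process of [1, Section 3.6]. When its ancilla matrix is replaced by a complex number $z$, it becomes the transfer matrix of a spectral problem whose potential is the photocurrent. A pulse selects data from this problem: derivatives at $z=0$ for photons, and values at the amplitudes for coherent states. We are thus led to an inverse problem of Borg–Marchenko type. Uniqueness for distributional potentials is studied in [13], and stability from finitely many data in [14], [15], for other operators. We know of no earlier estimate for the present non-self-adjoint system, which has a white noise potential and arbitrary complex interpolation points. We borrow from Bennewitz [12] the idea of comparing two problems through an entire function, and make it quantitative with a lemma of Levinson type [16].

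Section 2 sets out the model. Section 3 expresses the filter through the transfer matrix, and Section 4 proves the stability estimate for the inverse problem. The results on filters are in Section 5, and their limitations are discussed in Section 6.

*Notation:* The adjoint is denoted by $^*$. For Hilbert–Schmidt operators, $\langle V,V'\rangle=\mathrm{tr}[V^*V']$, and $\|V\|$ is the corresponding norm. The determinant with columns $u,v$ is $\det[u,v]$. The letter $C$ denotes positive constants which may depend on $\xi,\Delta,\eta,T,K$ below, but not on $n$, the pulse state or the record.

## 2 Problem Formulation

Vectors of the atom are written $u=(u_e,u_g)$. Let $L=|g\rangle\langle e|$, $E=L^*L$, $\sigma_x=L+L^*$ and $\sigma_z=[L^*,L]$. With unit decay rate and detuning $\Delta\in\mathbb R$, the atom and field evolve by the quantum stochastic differential equation [18]
$$dU(t)=\{L\,dB^*(t)-L^*dB(t)-\gamma E\,dt\}U(t),\qquad \gamma=\tfrac12+i\Delta,\quad U(0)=I. \tag{1}$$
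We write $X(t)=U(t)^*XU(t)$ for an atomic operator $X$, and $\mathcal L X=L^*XL-\bar\gamma EX-\gamma XE$. The homodyne record is $Y(t)=U(t)^*Z(t)U(t)$, where $Z=B+B^*$, and it generates the commutative filtration $\mathscr Y_t$ [19]. The following assumptions hold throughout.

**(A1)** The atom starts in a unit vector $\eta$ with $\eta_e\ne\pm\eta_g$. The ground and excited states are both allowed.

**(A2)** The wave packet $\xi$ is smooth and strictly positive on $[0,\infty)$, with $\int_0^\infty\xi^2\,dt=1$.

**(A3)** The mode $a=B(\xi)$ is in a state $\varrho$ with $\mathrm{tr}[\varrho\,\kappa^{a^*a}]<\infty$ for some $\kappa>1$. All orthogonal modes are in the vacuum.

For $j,k\ge0$, the filter variables $\pi_t^{jk}(X)$ are the $\mathscr Y_t$-measurable quantities such that
$$\mathbb E[\pi^{jk}_t(X)\,G]=\mathrm{tr}\big[(|\eta\rangle\langle\eta|\otimes a^k\varrho\,a^{*j})\,X(t)\,G\big]$$
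for all bounded $G\in\mathscr Y_t$. In particular $\pi_t^{00}(X)=\mathbb E[X(t)\,|\,\mathscr Y_t]$. We call the family $\Pi_t=(\pi^{jk}_t)_{j,k\ge0}$ the *filter state*.

For one photon, its non-zero members are the four functionals of [1], with the labels $0$ and $1$ exchanged. For $n$ photons they are those of [3], [4], up to labelling and constant factors. For a superposition of coherent states $|z_l\xi\rangle$, they are related to the functionals of [1, Section 4.4] by an invertible Vandermonde transformation and a common normalization.

Fix $T>0$, and let $A=\int_0^T\xi\,dt$. A *record* is a real continuous function $y$ on $[0,T]$ with $y(0)=0$. We compare records by looking back from the present:
$$d(y,\tilde y)^2=\int_0^T\big|(y(T)-y(t))-(\tilde y(T)-\tilde y(t))\big|^2dt .$$
This distance comes from a norm. Divide $[0,T]$ into $n$ equal cells, and let $o_i$ be the oscillation of $y$ on the $i$th cell. We write $y\in\mathcal R_n(K)$ if
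$$\sum_{i=1}^n o_i^2\le K^2,\qquad \max_i o_i\le Kn^{-1/3}. \tag{2}$$
These conditions allow for shot noise together with a drift of size $\sqrt n$, as produced by $n$ photons. Our problem is to bound $d(y,\tilde y)$ for two such records with the same filter state at time $T$.

## 3 The Filter and the Transfer Matrix

### 3.1 Pulse States

Let $\mathcal E$ be the algebra of entire functions of exponential type. Since $\binom Nk(\kappa-1)^k\le\kappa^N$, we have
$$\|a^kV\|^2\le k!\,(\kappa-1)^{-k}\,\|\kappa^{a^*a/2}V\|^2 \tag{3}$$
for Hilbert–Schmidt operators $V$. The Taylor coefficients of $h\in\mathcal E$ satisfy $|h_k|\le M^{k+1}/k!$ for some $M$. Hence $h(a)\varrho^{1/2}=\sum h_ka^k\varrho^{1/2}$ converges absolutely, as does the double series for a product of two such functions. It follows that
$$\mathcal I=\{h\in\mathcal E:\ h(a)\varrho^{1/2}=0\}$$
is a proper ideal. We say that the pulse has *depth at least $n$* if every non-zero $h\in\mathcal I$ has at least $n$ zeros, counted with multiplicity, in the disc
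$$|z|\le R:=\frac{n}{28A}. \tag{4}$$
The examples of interest are as follows.

(i) For the $n$-photon state, $\mathcal I=z^{n+1}\mathcal E$, and the depth is at least $n$.

(ii) For $\sum_{l=1}^n\alpha_l|z_l\xi\rangle$, with distinct $z_l$ and non-zero $\alpha_l$, the ideal consists of the functions vanishing at every $z_l$, because coherent states are linearly independent. The depth is at least $n$ if all $|z_l|\le R$.

(iii) If $\varrho$ is diagonal in the number basis and has unbounded photon number, then $\mathcal I=\{0\}$ by (i). This covers thermal and phase-randomized coherent pulses of non-zero intensity.

(iv) For a pure squeezed state, possibly displaced, we also have $\mathcal I=\{0\}$. Its Bargmann function is proportional to $\int e^{(\mu+\omega s)\zeta}e^{-s^2/2}ds$, with $0<|\omega|<1$. The operator $h(a)$ inserts the factor $h(\mu+\omega s)$ in the integral. By uniqueness of the Fourier transform, the result is zero only if $h$ vanishes on a line.

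### 3.2 Reference Representation

For a record $y$ and $z\in\mathbb C$, define the transfer matrix by
$$dF_t(z)=\{L\,dy(t)-(\gamma E+z\xi(t)\sigma_x)\,dt\}F_t(z),\qquad F_0=I. \tag{5}$$
Substituting the ancilla matrix of [1, Section 3.6] for $z$ gives the reference process used there.

Equation (5) makes sense for every continuous $y$. Indeed $L^2=0$, so it says that $(I-yL)F_t$ solves the ordinary differential equation with coefficient
$$-(I-yL)(\gamma E+z\xi\sigma_x)(I+yL). \tag{6}$$
This is the transformation of Doss [20], and for Brownian $y$ it gives the Itô solution. The entries of $F_t$ belong to $\mathcal E$. They depend continuously on $(t,y)$, with locally uniform exponential bounds in $z$, and $\det F_t=e^{-\gamma t}$. We set
$$\phi_t(z)=F_t(z)\eta,\qquad \beta_t=\int_0^t\xi\,dy,\qquad f_t(z)=e^{z\beta_t}\phi_t(z),\qquad r(t)=\int_t^\infty\xi^2ds .$$

Represent the mode on $L^2$ of the standard Gaussian measure, with exponential vectors $\mathsf e(z)=e^{zq-z^2/2}$. The dilation $(\Gamma_t\Psi)(q)=\Psi(\sqrt{r(t)}\,q)$ is injective, strongly continuous in $t$, and of norm at most $r(t)^{-1/4}$. It satisfies $\Gamma_t\mathsf e(z)=e^{-(1-r)z^2/2}\mathsf e(\sqrt r z)$. Define
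$$\varsigma^{jk}_t(X)=\big\langle\Gamma_ta^jf_t(a)\varrho^{1/2},\ X\,\Gamma_ta^kf_t(a)\varrho^{1/2}\big\rangle . \tag{7}$$

**Lemma 3.1.** *The law of $Y$ on $[0,t]$ has the strictly positive density $\varsigma^{00}_t(I)$ with respect to Wiener measure. We have $\pi_t^{jk}(X)=\varsigma^{jk}_t(X)/\varsigma^{00}_t(I)$, evaluated at $y=Y$, and*
$$\begin{aligned}d\varsigma^{jk}_t(X)={}&\{\varsigma_t^{jk}(\mathcal LX)+\xi\varsigma_t^{j+1,k}([X,L])+\xi\varsigma_t^{j,k+1}([L^*,X])\}\,dt\\&+\{\varsigma_t^{jk}(XL+L^*X)+\xi\varsigma_t^{j+1,k}(X)+\xi\varsigma_t^{j,k+1}(X)\}\,dY .\end{aligned} \tag{8}$$

*Proof.* Identify the past Fock space with $L^2$ of Wiener measure, so that $Z$ is the coordinate process. Identify the normalized remainder of the wave packet with the mode $a$.

On the exponential vector of amplitude $z\xi$, the increment $dB$ acts as $z\xi\,dt$. Thus $L\,dB^*-L^*dB$ acts as $L\,dZ-z\xi\sigma_x\,dt$, and $U(t)$ acts as $F_t(z)$. The past factor of this vector is $\exp(z\beta_t-(1-r)z^2/2)$, and its future factor is $\mathsf e(\sqrt rz)$. Consequently
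$$U(t)(\eta\otimes a^kV)=\Gamma_ta^kf_t(a)V$$
whenever $V$ is a finite sum $\sum|\mathsf e(z_i)\rangle\langle v_i|$. Such sums are dense in the norm $\|\kappa^{a^*a/2}V\|$. By (3) we may pass to $V=\varrho^{1/2}$, in $L^2$ on the left and path by path on the right. Since $Y(s)=U(t)^*Z(s)U(t)$ for $s\le t$, this gives the density and the formula for $\pi^{jk}_t$.

If the density vanished, both components of $\phi_t$ would lie in $\mathcal I$. Because $\det F_t$ is a non-zero constant, these components generate $\mathcal E$, so this is impossible.

The contribution to (7) of a pair $\mathsf e(z'),\mathsf e(z)$ is a constant times
$$\langle\phi_t(z'),X\phi_t(z)\rangle\exp\{(z+\bar z')\beta_t-\tfrac12(1-r)(z+\bar z')^2\}.$$
Raising $j$ or $k$ multiplies it by $\bar z'$ or $z$ respectively, and the Itô rule gives (8). The approximation above is uniform on bounded time intervals for each path, so (8) passes to the limit. ∎

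From now on $\Pi_T(y)$ denotes this version of the filter state, which is a continuous function of $y$.

### 3.3 Records with the Same Filter State

Quantities belonging to a second record $\tilde y$ carry a tilde. Let
$$\Omega(z)=\det[\phi_T(z),\tilde\phi_T(z)].$$

**Lemma 3.2.** *If $\Pi_T(y)=\Pi_T(\tilde y)$, then $\Omega\in\mathcal I$.*

*Proof.* For a row vector $h=\sum h_kz^k$ with entries in $\mathcal E$, formula (7) gives
$$\frac{\|\Gamma_T(hf_T)(a)\varrho^{1/2}\|^2}{\varsigma_T^{00}(I)}=\sum_{j,k}\pi_T^{jk}(h_j^*h_k).$$
Choose $h=(-\phi_{T,g},\phi_{T,e})$. The left side vanishes for $y$, and therefore also for $\tilde y$. As $\Gamma_T$ is injective, $h\tilde f_T=e^{z\tilde\beta_T}\Omega$ belongs to $\mathcal I$. ∎

## 4 The Inverse Problem

### 4.1 Growth of Solutions

We now use the time variable $\tau=\int_0^t\xi\,ds\in[0,A]$, keeping the same names for functions. Equation (5) becomes
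$$du_e=(bu_e-zu_g)\,d\tau,\qquad du_g=-zu_e\,d\tau+u_e\,dy, \tag{9}$$
where $b=-\gamma/\xi$ is bounded. The determinant of two solutions is a constant multiple of $\exp\int_0^\tau b$. Let $\Phi(\tau,\tau')$ be the propagator from $\tau'$ to $\tau$.

The cells in (2) now have lengths between $1/(Cn)$ and $C/n$. Extend $y\in\mathcal R_n(K)$ by constants outside $[0,A]$. For all $s\ge0$,
$$\|y-y(\cdot-s)\|_\infty\le C(1+ns)n^{-1/3},\qquad \|y-y(\cdot-s)\|_2\le C(1+ns)n^{-1/2}. \tag{10}$$
If $s$ is shorter than every cell, each increment is bounded by two adjacent oscillations, which gives (10). The general case follows from the triangle inequality.

**Lemma 4.1.** *For $y\in\mathcal R_n(K)$, $n\ge C$ and all $\tau,\tau'\in[0,A]$,*
$$\|\Phi(\tau,\tau')\|\le\exp(2A|z|+Cn^{2/3}).$$

*Proof.* Group the cells into at most $Cn^{2/3}$ intervals, on each of which $y$ oscillates by at most $0.4$. On each interval apply (6), with $y$ measured from the left endpoint. Then $\|I\pm yL\|\le1.4$, and $1.4^2<2$. An interval of length $l$ therefore contributes at most $2\exp(2(\|b\|_\infty+|z|)l)$, in either direction of time. ∎

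### 4.2 Solutions at Large Amplitude

Let $R$ be as in (4). In this subsection we assume
$$|z|\le R,\qquad\lambda=\operatorname{Re}z>0,\qquad\theta=R/\lambda\ge1,\qquad n\ge C_0\theta^9, \tag{11}$$
where $C_0$ is a sufficiently large constant. We write $x\lesssim x'$ for $|x|\le e^{C\theta^4}|x'|$, and $x\asymp x'$ if this holds in both directions. Put $\ell(\tau)=\lambda\tau-y(\tau)/2$.

**Lemma 4.2.** *Let $y\in\mathcal R_n(K)$, and let $p,v$ solve (9) with $p(0)=(1,-1)$ and $v(A)=(1,1)$. Then*
$$p=p_e\,(1,-1+\epsilon_p),\qquad v=v_e\,(1,1+\epsilon_v),\qquad p_e(\tau)\asymp e^{\ell(\tau)},\qquad v_e(\tau)\asymp e^{\ell(A)-\ell(\tau)},$$
*where each of $\epsilon=\epsilon_p,\epsilon_v$ satisfies*
$$\|\epsilon\|_\infty\le C\theta^2n^{-1/3},\qquad\|\epsilon\|_2\le C\theta^2n^{-1/2}. \tag{12}$$

*Proof.* As long as $p_e\ne0$, the function $\epsilon=1+p_g/p_e$ satisfies
$$d\epsilon=\{-2z\epsilon+z\epsilon^2+b(1-\epsilon)\}\,d\tau+dy,\qquad\epsilon(0)=0. \tag{13}$$
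Hence $\epsilon(\tau)=\omega(\tau)+\int_0^\tau e^{-2z(\tau-s)}\{z\epsilon^2+b(1-\epsilon)\}\,ds$, where integration by parts gives
$$\omega(\tau)=\int_0^\tau e^{-2z(\tau-s)}dy(s)=2z\int_0^\infty e^{-2zs}\{y(\tau)-y(\tau-s)\}\,ds .$$
Since $2|z|\int_0^\infty e^{-2\lambda s}(1+ns)\,ds\le C\theta^2$, it follows from (10) that $\omega$ satisfies (12).

On an initial interval where $|\epsilon|\le1/\theta$, we have $|z\epsilon^2|\le\lambda|\epsilon|$. The kernel has $L^1$ norm $1/(2\lambda)$, so in both norms on that interval
$$\|\epsilon\|\le\|\omega\|+\tfrac12\|\epsilon\|+C/\lambda .$$
This proves (12) there, with a constant independent of $C_0$. For large $C_0$ it gives $|\epsilon|\le1/(2\theta)$. Moreover $p_e$ cannot reach zero while $\epsilon$ is bounded, because $p\ne0$. By continuity the estimates hold on all of $[0,A]$.

Integrating (13) gives $2z\int_0^\tau\epsilon=y(\tau)+O(\theta^4)$, since $|z|\,\|\epsilon\|_2^2\le C\theta^4$. Therefore
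$$\log p_e(\tau)=\int_0^\tau(b+z-z\epsilon)\,ds=z\tau-y(\tau)/2+O(\theta^4).$$
Finally, $\sigma_zv(A-\tau)$ starts at $(1,-1)$ and solves (9) with coefficient $-b(A-\tau)$ and record $y(A)-y(A-\tau)$. This record also satisfies (10), so the assertions for $v$ follow. ∎

### 4.3 Stability

The estimates of Lemma 4.2 deteriorate near the imaginary axis. The next lemma removes this difficulty. It is a special case of the Levinson–Sjöberg theorem [16], and we include a proof by the method of [17].

**Lemma 4.3.** *Let $\psi\ge0$ be continuous and subharmonic on $\mathbb C$. If $\psi(\zeta)\le M|\operatorname{Re}\zeta|^{-9}$ for $\frac14\le|\zeta|\le1$, then $\psi(0)\le cM$ with an absolute constant $c$.*

*Proof.* Take $M=1$. Let $\mathbb D$ be a closed disc of radius $\frac14$ centred on $|\zeta|=\frac12$, and let $\rho$ be the distance to its boundary. Suppose $\rho^{20}\psi$ attains its maximum $S>0$ over $\mathbb D$ at $\zeta_0$, and write $\rho_0=\rho(\zeta_0)$.

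On the disc of radius $\rho_0/2$ about $\zeta_0$ we have $\psi\le2^{20}S\rho_0^{-20}$. The mean value inequality gives
$$S\rho_0^{-20}\le\frac4{\pi\rho_0^2}\,(2^{20}S\rho_0^{-20})^{9/10}\int_{\mathbb D}\psi^{1/10}.$$
The powers of $\rho_0$ cancel, and $|\operatorname{Re}\zeta|^{-9/10}$ is integrable on the unit disc. Thus $S$ is bounded by an absolute constant. So is $\psi$ on $|\zeta|=\frac12$, and the maximum principle finishes the proof. ∎

We can now prove the estimate on which the results of Section 5 rest.

**Theorem 4.4.** *If $y,\tilde y\in\mathcal R_n(K)$ and $|\Omega(z)|\le1$ for $|z|\le R$, then $d(y,\tilde y)\le Cn^{-1/2}$.*

*Proof.* Records in $\mathcal R_n(K)$ are bounded by $K\sqrt n$, so we may assume $n$ is large. Put
$$D(\tau)=(y(A)-y(\tau))-(\tilde y(A)-\tilde y(\tau)),\qquad P(\tau,z)=\tilde\Phi(\tau,A)\,\Phi(A,\tau).$$
The matrix $P$ is entire in $z$. It carries each solution for $y$ to the solution for $\tilde y$ with the same value at $A$. Let $J=[\tau_*,A]$ be the largest interval ending at $A$ on which $|D|\le1$. We shall estimate
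$$H(z)=\big\|[\sigma_x,P(\cdot,z)]\big\|_{L^2(J)}$$
first for large $z$, and then at $z=0$.

*Step 1: large amplitudes.* Assume (11), and let $u$ be the solution with $u(0)=\eta$. Write $u=k_1p+k_2v$. Evaluation at $\tau=0$ gives
$$k_1=\frac{(1+\epsilon_v(0))\eta_e-\eta_g}{2+\epsilon_v(0)},\qquad k_2=\frac{\eta_e+\eta_g}{(2+\epsilon_v(0))\,v_e(0)}.$$
For large $C_0$, (12) makes $\epsilon_v(0)$ small. Since $\eta_e\ne\eta_g$, we obtain
$$k_1\asymp1,\qquad k_2\lesssim e^{-\ell(A)},\qquad\det[u,v]\asymp e^{\ell(A)}.$$
The same estimates hold with tildes.

Now write $u(A)=l_1\tilde u(A)+l_2\tilde v(A)$. We have $v(A)=\tilde v(A)$ and $|\det[u(A),\tilde u(A)]|=|\Omega|\le1$. Cramer's rule therefore gives
$$l_1\asymp e^{\ell(A)-\tilde\ell(A)},\qquad l_2\lesssim e^{-\tilde\ell(A)}.$$
From $Pv=\tilde v$ and $Pu=l_1\tilde u+l_2\tilde v$ it follows that
$$k_1Pp=l_1\tilde k_1\tilde p+(l_1\tilde k_2+l_2-k_2)\tilde v .$$
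Let $V$ be the matrix with columns $p/p_e$ and $v/v_e$. Then
$$P=\tilde V\begin{pmatrix}d_1&0\\d_3&d_2\end{pmatrix}V^{-1}, \tag{14}$$
where, by Lemma 4.2,
$$d_1=\frac{l_1\tilde k_1\tilde p_e}{k_1p_e}\asymp e^{-D/2},\qquad d_2=\frac{\tilde v_e}{v_e}\asymp e^{D/2},$$
$$d_3=\frac{(l_1\tilde k_2+l_2-k_2)\tilde v_e}{k_1p_e}\lesssim e^{-D/2-2\tilde\ell}+e^{-\ell-\tilde\ell}+e^{D/2-2\ell}.$$
By (10) and (11), $|y(\tau)|\le C+Cn^{2/3}\tau\le C+\lambda\tau$. Hence $\ell,\tilde\ell\ge\lambda\tau/2-C$. On $J$ we conclude that $d_1,d_2\lesssim1$ and $d_3\lesssim e^{-\lambda\tau}$.

The matrices $V^{\pm1}$ and $\tilde V$ are bounded. If $d_3$ and the four functions $\epsilon$ were zero, the columns of $V=\tilde V$ would be eigenvectors of $\sigma_x$, and (14) would commute with $\sigma_x$. Therefore, on $J$,
$$\|[\sigma_x,P]\|\lesssim|\epsilon_p|+|\epsilon_v|+|\tilde\epsilon_p|+|\tilde\epsilon_v|+e^{-\lambda\tau}.$$
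Taking $L^2$ norms and using (12), we find
$$n^{1/2}H(z)\le e^{C\theta^4}. \tag{15}$$
Conjugation by $\sigma_z$ changes $(z,y,\tilde y,\eta)$ into $(-z,-y,-\tilde y,\sigma_z\eta)$, and preserves $H$, $|D|$ and $|\Omega|$. Since $\eta_e\ne-\eta_g$, the bound (15) also holds in the left half plane, with $\theta=R/|\operatorname{Re}z|$.

*Step 2: passage to $z=0$.* If $|z|\le R$ and $n<C_0\theta^9$, Lemma 4.1 gives $n^{1/2}H(z)\le e^{Cn}\le e^{C\theta^9}$. Together with (15), this shows that
$$\psi(\zeta)=\log^+\big(n^{1/2}H(R\zeta)\big)\le C|\operatorname{Re}\zeta|^{-9},\qquad|\zeta|\le1.$$
The logarithm of the norm of a holomorphic function with values in a Hilbert space is subharmonic. Lemma 4.3 therefore yields $H(0)\le Cn^{-1/2}$.

*Step 3: recovery of the record.* At $z=0$, equation (9) gives $P(\tau,0)=I+x(\tau)L$, where
$$dx=-bx\,d\tau+dD,\qquad x(A)=0.$$
Thus $[\sigma_x,P(\tau,0)]=x(\tau)\sigma_z$ and $D(\tau)=x(\tau)-\int_\tau^Abx\,ds$. It follows that
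$$\|D\|_{L^2(J)}\le CH(0)\le Cn^{-1/2}. \tag{16}$$
If $\tau_*>0$, then $|D(\tau_*)|=1$, while $D(A)=0$. By (10), $|D|\ge\frac12$ on a subinterval of $J$ of length at least $n^{-2/3}/C$. This gives $\|D\|_{L^2(J)}\ge n^{-1/3}/C$, which contradicts (16) for large $n$. Hence $J=[0,A]$, and returning to the time variable $t$ proves the theorem. ∎

## 5 The Memory of the Filter

### 5.1 Multi-Photon States and Superpositions of Coherent States

Our main theorem applies in particular to examples (i) and (ii).

**Theorem 5.1.** *Suppose the pulse has depth at least $n$.*

*(a) If $y,\tilde y\in\mathcal R_n(K)$ and $\Pi_T(y)=\Pi_T(\tilde y)$, then $d(y,\tilde y)\le Cn^{-1/2}$.*

*(b) Suppose also that $\mathrm{tr}[\varrho\,a^*a]\le\nu n$, and let $\delta>0$. There is an estimate $\hat Y$, which is a Borel function of $\Pi_T$ alone, such that under the physical law of the record*
$$\mathbb P\big(d(Y,\hat Y)\le C'n^{-1/2}\big)\ge1-\delta .$$
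*The constant $C'$ depends only on $\xi,\Delta,\eta,T,\nu,\delta$.*

*Proof.* For (a) we may take $n$ large. By Lemma 3.2, $\Omega$ either vanishes identically or has zeros $z_1,\dots,z_n$ in $|z|\le R$. In the latter case apply the maximum principle to $\Omega(z)/\prod(z-z_l)$ on $|z|\le7R$. For $|z|\le R$, Lemma 4.1 gives
$$|\Omega(z)|\le\Big(\frac{2R}{6R}\Big)^n\exp(28AR+Cn^{2/3})=(e/3)^n\,e^{Cn^{2/3}}\le1 .$$
Theorem 4.4 now applies.

For (b), Lemma 3.1 and Girsanov's theorem give $dY=m_t\,dt+dW$, where $W$ is a $\mathbb P$-Wiener process and
$$m_t=\pi_t^{00}(\sigma_x)+\xi(t)\{\pi^{10}_t(I)+\pi^{01}_t(I)\}. \tag{17}$$
By (8), $\pi^{11}_t(I)$ is a non-negative $\mathbb P$-local martingale, and its initial value is $\mathrm{tr}[\varrho\,a^*a]$. Its supremum is therefore at most $2\nu n/\delta$ with probability at least $1-\delta/2$. Since $|\pi^{01}_t(I)|^2\le\pi^{11}_t(I)$, on this event the drift contributes $O(n^{-1/2})$ to each oscillation $o_i$.

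The oscillations of $W$ have second moments $O(n^{-1})$ and sixth moments $O(n^{-3})$. By Markov's inequality, $W$ violates (2) with probability $O(K^{-2}+K^{-6})$, uniformly in $n$. We may thus choose $K$, independently of $n$ and $\varrho$, so that $\mathbb P(Y\in\mathcal R_n(K))\ge1-\delta$.

Let $\hat Y$ be the mean of the conditional law of $Y$, given $\Pi_T$ and given that $Y\in\mathcal R_n(K)$. By (a), this law is carried by a set of diameter at most $Cn^{-1/2}$. Convexity of the norm completes the proof. ∎

In (ii), neither the weights nor the separation of the amplitudes affect the constant in (a).

### 5.2 Optimality

The next argument is the usual Borsuk–Ulam lower bound, with the parametrization of Hobby and Rice [21].

**Theorem 5.2.** *For every continuous map $Q$ from records to $\mathbb R^N$, there are $y,\tilde y\in\bigcap_n\mathcal R_n(K)$ with*
$$Q(y)=Q(\tilde y),\qquad d(y,\tilde y)\ge K\sqrt{T/(12N)} .$$
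*In particular, the order $n^{-1/2}$ in Theorem 5.1(a) is exact for the pulses (i) and (ii).*

*Proof.* For $x$ on the unit sphere of $\mathbb R^{N+1}$, consider the step function equal to $\operatorname{sign}x_i$ on consecutive intervals of lengths $Tx_i^2$. Divide $[0,T]$ into $2N$ intervals of length $l=T/(2N)$, and let $c_j(x)$ be the mean of the step function on the $j$th. Each $c_j$ is odd and continuous, with $|c_j|\le1$. There are at most $N$ jumps, so at least $N$ of the $c_j$ equal $\pm1$.

Let $y_x$ be, on the $j$th interval, $c_j(x)$ times the symmetric tent function of height $\frac K2\sqrt{l/T}$. Then $|y_x(t)-y_x(s)|\le K\sqrt{|t-s|/T}$, so $y_x$ satisfies (2) for every $n$. By the Borsuk–Ulam theorem, $Q(y_x)=Q(y_{-x})$ for some $x$. As $y_x(T)=0$,
$$d(y_x,y_{-x})^2\ge4N\cdot\frac{K^2l}{4T}\cdot\frac l3=\frac{K^2T}{12N}.$$

For (i) and (ii), the ideal $\mathcal I$ contains a polynomial of degree at most $n+1$. By (7), $\Pi_T$ is a function of the remainders of the two components of $f_T$ modulo this polynomial. These are at most $4n+4$ real numbers, and they depend continuously on $y$. ∎

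### 5.3 Squeezed and Thermal Pulses

When the depth is unlimited, the error disappears.

**Theorem 5.3.** *Suppose $\mathcal I=\{0\}$, as in (iii) and (iv). Then $y\mapsto\Pi_T(y)$ is injective on a Borel set of records of probability one. Consequently $\Pi_T$ generates $\mathscr Y_T$, up to null sets.*

*Proof.* Consider the set $\bigcup_{K\in\mathbb N}\bigcap_{j\ge0}\mathcal R_{2^j}(K)$. Under Wiener measure, $\sum o_i^2$ has constant mean and variance $O(1/n)$. It is therefore almost surely bounded along $n=2^j$, by the Borel–Cantelli lemma. Brownian paths are also Hölder continuous with exponent $1/3$. The set thus has full Wiener measure, and full physical measure by Lemma 3.1.

If two of its records have the same filter state, Theorem 5.1(a) applies with a fixed $K$ and every $n=2^j$. Hence the records coincide. The inverse of an injective Borel map between standard Borel spaces is Borel on its range, which gives the last assertion. ∎

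### 5.4 Other Realizations of the Filter

It remains to exclude the possibility that all this memory is an artefact of the hierarchy (8). Any exact recursive filter computes later estimates from its present internal state and the later record. We show that this property alone forces it to retain $\Pi_T$. The proof uses brackets in the estimation algebra, as in [6], [8].

**Theorem 5.4.** *Suppose $a^2\varrho^{1/2}\ne0$, which holds if the depth is at least three. Let $Q$ be a $\mathscr Y_T$-measurable random element, and let $T'>T$. Assume that $\pi_t^{00}(X)$, for every $X$ and every $t\in[T,T']$, is a measurable function of $Q$ and the increments $Y(s)-Y(T)$, $T\le s\le T'$. Then $\Pi_T$ is almost surely a measurable function of $Q$.*

*Proof.* By Lemma 3.1 we may work under Wiener measure. Call a continuous process on $[T,T']$ *known* if it is measurable, up to null sets, with respect to $Q$ and these increments. If a known process has differential $k_0\,dt+k_1\,dY$, with continuous coefficients, then both coefficients are known. Indeed, $k_1$ is obtained from the covariation with $Y$, and $k_0$ by subtracting the stochastic integral.

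For a matrix polynomial $O=\sum w^jz^kX_{jk}$, write $\varsigma(O)=\sum\varsigma^{jk}(X_{jk})$ and $\pi(O)=\varsigma(O)/\varsigma(I)$.

*Step 1: the mean photocurrent (17) is known.* For a matrix polynomial $M(z)$, with coefficients smooth in $t$, define a derivation on functions of the variables $\varsigma(O)$ by
$$\partial_M\varsigma(O)=\varsigma\big(OM(z)+M(\bar w)^*O\big).$$
Let $G_0=-\gamma E-\xi z\sigma_x$ and $G_1=L+\xi z$. The Stratonovich form of (8) is
$$d\varsigma(O)=\{\partial_{G_0}\varsigma(O)-\tfrac12\xi^2\varsigma((w+z)^2O)\}\,dt+\partial_{G_1}\varsigma(O)\circ dY .$$
Denote by $\partial_0$ the sum of $\partial/\partial t$ and the drift derivation.

Consider the polynomials in the variables $\pi(O)$, with coefficients smooth in $t$, whose values along the trajectory are known. By the first paragraph they form an algebra invariant under $\partial_{G_1}$ and $\partial_0$, and hence under their commutators. Direct calculation gives
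$$[\partial_0,\partial_M]=\partial_{\dot M+[M,G_0]},\qquad[\partial_{G_1},\partial_M]=\partial_{[M,L]}.$$
If $M=hL+h'$, with $h,h'$ scalar polynomials, then $[\dot M+[M,G_0],L]=-2\xi zhL$. Starting from $M=G_1$ and dividing by $-2\xi$, we find that the algebra is invariant under $\partial_1=\partial_{zL}$ and $\partial_2=\partial_{z^2L}$.

Put $s_j=\pi(z^jL+w^jL^*)$, $\mu_1=\pi(wzE)$ and $\mu_2=\pi(wz(w+z)E)$. Using $EL=L^2=0$, we obtain
$$\partial_j\pi(E)=-\pi(E)s_j,\qquad\partial_1s_1+s_1^2=2\mu_1,\qquad\partial_1s_2+s_1s_2=\mu_2,\qquad\partial_{G_1}\mu_1=\xi\mu_2-m\mu_1 .$$
Wherever $\pi(E)>0$ and $\mu_1>0$, these identities express $\mu_1$ and $m$ as rational functions of known processes.

Such times are dense. Otherwise (7) would give $z\phi_{t,e}\in\mathcal I$ throughout an interval. Differentiating in $t$ by (5) then gives $z^2\phi_{t,g}\in\mathcal I$. Since the components of $\phi_t$ generate $\mathcal E$, we would have $z^2\in\mathcal I$, contrary to hypothesis. By continuity, $m$ is known.

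*Step 2: all filter variables are known.* The ratio $\varsigma_t(I)/\varsigma_T(I)$ is the stochastic exponential of $\int_T^tm\,dY$, so it is known. Let $\mathscr O$ be the complex vector space of polynomials $O$ for which $\varsigma_t(O)/\varsigma_T(I)$ is known. Call a scalar polynomial $h(w,z)$ *good* if $hX\in\mathscr O$ for every matrix $X$. The constant $1$ is good.

Let $h$ be good. The $dY$ coefficient of (8) shows that $(w+z)h$ is good. The $dt$ coefficient shows that $h(w[X,L]+z[L^*,X])\in\mathscr O$. Subtracting $(w+z)h[X,L]$ gives
$$zh\,[\sigma_x,X]\in\mathscr O .$$
Now consider the space of matrices $X$ such that $zhX\in\mathscr O$ for every good $h$. It contains $\sigma_z$ and $L-L^*$. By the $dY$ coefficient of (8), it is invariant under $X\mapsto XL+L^*X$. This map sends $\sigma_z$ to $-\sigma_x$, and $\sigma_x$ to $2E$, so the space contains every matrix. Thus $zh$ is good, and by induction all polynomials are good.

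Taking $t=T$, we see that $\Pi_T$ is a function of $Q$ and the later increments. Under Wiener measure these increments are independent of the pair $(Q,\Pi_T)$. Hence $\Pi_T$ is almost surely a function of $Q$ alone. ∎

Thus Theorem 5.1(b), for $n\ge3$, and the last assertion of Theorem 5.3 hold with the internal state of any exact recursive filter in place of $\Pi_T$.

## 6 Discussion and Conclusion

For the two-level atom considered here, the auxiliary variables of the non-Markovian filter amount to a recording of the whole photocurrent. Its resolution is of the order of $T/n$ for $n$ photons, or for $n$ coherent components of moderate amplitude. For squeezed and thermal pulses it is exact. Randomizing the phase of a coherent pulse is already enough to pass from a filter on the Bloch sphere to one that admits no exact compression of the record.

This is not a consequence of counting equations. If the coupling $L$ is replaced by $\sigma_z$, all the matrices in the reference equation commute, and $F_T$ depends on the record only through $y(T)$. The filter state is then a function of the two numbers $y(T)$ and $\beta_T$, however many equations the hierarchy has.

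Our results have several limitations. The lower bound in Theorem 5.2 is a worst case bound, and we have not proved a matching lower bound on the average error under the physical law. The recovery assumes exact values of the filter variables. We make no claim that it is well conditioned, or that these values can be read from a single physical atom. Finally, the proofs use perfect detection, a wave packet of constant phase, and the two-level structure. Inefficient detection, chirped pulses, systems with more levels, and the two initial states excluded by (A1) remain open.
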